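\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\dC}{d_{\mathcal C}}
\newcommand{\sd}{\sigma_{\rm diag}}
\newcommand{\so}{\sigma_{\rm off}}
\newcommand{\Bn}{B_{\rm norm}}

\title{Approximating Vertex Degrees in Random Hypergraphs\\ via One-Dimensional Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Xu and Reinert bounded the convex set distance between the joint degrees of $M$ vertices in a non-uniform Erd\H{o}s--R\'enyi hypergraph and the matching normal distribution, assuming a positive definite covariance matrix. We give an elementary and self-contained proof of their bound under the same assumption, with a smaller constant. It rests on Taylor's formula in one variable, a telescoping product of determinants, and the fact that a convex set meets a line in an interval. We also recover their Poisson bound by a short coupling.
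\end{abstract}

\noindent\textbf{Keywords:} vertex degrees; Erd\H{o}s--R\'enyi hypergraphs; Lindeberg's method; convex set distance; multivariate normal approximation; multivariate Poisson approximation

\section{Introduction}\label{sec:intro}

Hypergraphs record interactions in groups of any size, such as the authors of a paper or the proteins in a complex. The simplest null model for such data includes each possible hyperedge independently, with a probability that depends only on its size. To test this model through the degrees of a sample of vertices, one needs their joint distribution. These degrees are dependent, since one hyperedge can contain several sampled vertices.

Zhu, Xu and Reinert \cite{ZXR} obtained explicit Poisson and normal approximations for the degree vector by Stein's method. The more demanding of the two is the normal approximation, which is uniform over convex sets. Its proof combines a theorem on dissociated sums \cite{TNR}, smooth approximations to indicators of convex sets \cite{GRR}, and Ball's bound on the Gaussian perimeter of convex sets \cite{Ball}. As noted in \cite{ZXR}, one can instead standardise the vector and quote a multivariate Berry--Esseen theorem; see \cite{Bentkus,Raic,Ling}. That gives a better rate, but all the work then lies in the quoted theorem.

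Here we prove the normal approximation of \cite{ZXR}, with its stated constant and under its assumption of a positive definite covariance matrix, using none of these results. The key observation is that each hyperedge moves the degree vector along one fixed line. Replacing its indicator by a normal variable is therefore a problem in one dimension. The cost of the replacement is bounded by a multiple of the increase in the log-determinant of the normal covariance built up so far, so the costs telescope. This gives a Wasserstein bound with so much to spare that the boundary of a convex set can be handled crudely, again one line at a time.

The ingredients have a history. The replacement method is Lindeberg's \cite{Lindeberg}. Using the normal summands already inserted as a source of smoothness is classical \cite{Bolthausen}, and was developed for Wasserstein distances in \cite{Zhai,Rollin}. The work closest to our Wasserstein bound is that of Wu, Wei and Rinaldo \cite{WWR}. They treat martingales by combining replacement with regularity estimates for the multivariate Stein equation, and their bound also involves a log-determinant; see \cite{FKS} for another use of such telescoping. In sequential learning the determinant step is known as the elliptical potential lemma \cite{APS}. The passage from Wasserstein to convex set distance follows Nourdin, Peccati and Yang \cite[Proposition A.1]{NPY}, whose constant is the maximal Gaussian perimeter of a convex set. Our contribution is to show that, for the degree vector, both the Stein equation and the perimeter theorem can be replaced by a few lines of calculus in one variable, at no cost to the bound of \cite{ZXR}.

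Section~\ref{sec:prelim} fixes the distances and the model. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses the scope of the argument. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

For random vectors $U,V$ in $\R^d$ we consider distances of the form
\[
\sup_{h\in\mathcal H}|\E h(U)-\E h(V)|.
\]
Indicators of Borel sets give the \emph{total variation distance} $d_{TV}(U,V)$, and indicators of convex Borel sets give the \emph{convex set distance} $\dC(U,V)$. For integrable $U,V$, the functions that are $1$-Lipschitz for the Euclidean norm $\|\cdot\|$ give the \emph{Wasserstein distance} $d_W(U,V)$. Note that $\dC\le1$, and that $\dC$ is unchanged when one invertible linear map is applied to both vectors. Throughout, $Z$ is a standard normal vector of the appropriate dimension, and $\varphi$ is the standard normal density on $\R$.

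\begin{Definition}
Let $2\le K\le n$ and $p_2,\dots,p_K\in[0,1]$. Let $\cE$ be the family of subsets $e\subseteq\{1,\dots,n\}$ with $2\le|e|\le K$, and put $p_e=p_{|e|}$. The \emph{non-uniform Erd\H{o}s--R\'enyi hypergraph} $\G_{n,(p_2,\dots,p_K)}$ has hyperedges $\{e\in\cE:X_e=1\}$, where the $X_e$ are independent Bernoulli$(p_e)$ variables. The \emph{degree} of a vertex $v$ is $Y_v=\sum_{e\ni v}X_e$.
\end{Definition}

\section{Approximation Results for Joint Vertex Degrees}\label{sec:results}

Fix a set $\cM$ of $M\ge1$ vertices, and let $\chi_e\in\{0,1\}^{\cM}$ be the indicator vector of $e\cap\cM$. The degree vector $\bY=(Y_v,\,v\in\cM)$ is a sum of independent terms,
\begin{equation}\label{eq:sum}
\bY=\sum_{e\in\cE}X_e\chi_e .
\end{equation}
One vertex lies in $\binom{n-1}{k-1}$ sets of size $k$, and two distinct vertices lie together in $\binom{n-2}{k-2}$ of them. In particular every degree has mean $\lambda=\sum_{k=2}^K\binom{n-1}{k-1}p_k$.

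The Poisson bound of \cite[Theorem 1]{ZXR} follows from \eqref{eq:sum} by coupling term by term, in the manner of Hodges and Le Cam \cite{HL}.

\begin{Theorem}\label{thm:poisson}
Let $\bY$ be the degree vector of $\cM$ in $\G_{n,(p_2,\dots,p_K)}$, and let $\Pi$ have $M$ independent Poisson$(\lambda)$ coordinates. Then $d_{TV}(\bY,\Pi)\le\min\{1,B_P\}$, where
\[
B_P=M\sum_{k=2}^K\binom{n-1}{k-1}p_k^2+M(M-1)\sum_{k=2}^K\binom{n-2}{k-2}p_k(1+p_k).
\]
\end{Theorem}

\subsection{Normal Approximation in Convex Set Distance}

Put $\nu_e=p_e(1-p_e)$. By \eqref{eq:sum}, the covariance matrix of $\bY$ is $\Sigma=\sum_e\nu_e\chi_e\chi_e^{\top}$. Its diagonal and off-diagonal entries are therefore
\[
\sd=\sum_{k=2}^K\binom{n-1}{k-1}p_k(1-p_k),\qquad
\so=\sum_{k=2}^K\binom{n-2}{k-2}p_k(1-p_k).
\]
The largest eigenvalue of $\Sigma$ is $\sigma^2=\sd+(M-1)\so$. The smallest is $s^2=\sd-\so$ if $M\ge2$, and $s^2=\sd$ if $M=1$. As in \cite{ZXR}, set $\tau=s^2/\sigma^2$ and
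\[
\Bn=\frac{4M}{3}\sum_{k=2}^K\left(\binom{n-1}{k-1}+2M\binom{n-2}{k-2}+M^2\binom{n-3}{k-3}\right)p_k(1-p_k),
\]
where the last binomial coefficient is $0$ for $k=2$.

\begin{Theorem}\label{thm:normal}
Let $\bY$ be the degree vector of $\cM$ in $\G_{n,(p_2,\dots,p_K)}$, and assume that $\Sigma$ is positive definite. Put $W=\sigma^{-1}(\bY-\lambda\mathbf 1)$ and $\Delta=\dC(W,\sigma^{-1}\Sigma^{1/2}Z)$. Then
\begin{equation}\label{eq:log}
\Delta\le M^{5/4}s^{-1/2}\sqrt{8\bigl(1+\log(1+s)\bigr)}
\end{equation}
and
\begin{equation}\label{eq:main}
\Delta\le\min\bigl\{1,\;4M^{19/24}s^{-1/4}\bigr\}
\le\min\left\{1,\;\frac{2^{13/2}}{3^{3/4}}M^{9/16}\Bn^{1/4}\sigma^{-3/4}\tau^{-3/8}\right\}.
\end{equation}
\end{Theorem}

The last expression in \eqref{eq:main} is the bound of \cite[Theorem 2]{ZXR}.

\begin{Remark}\label{rem:rate}
We claim a simpler proof, not the best known rate. Applied to $\Sigma^{-1/2}(\bY-\lambda\mathbf1)$, Theorem~1.1 of Rai\v{c} \cite{Raic} gives $\Delta\le(42M^{1/4}+16)M^{3/2}s^{-1}$, and the recent preprint of Ling \cite{Ling} replaces the bracket by an absolute constant. Neither result is used below.
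\end{Remark}

\begin{Example}
Take $K=3$, $M\ge2$ and $p_2=p_3=p$ for a fixed $p\in(0,1)$. Then $s^2=\binom{n-1}{2}p(1-p)$, so \eqref{eq:log} tends to zero when $M=o((n/\log n)^{2/5})$. By \eqref{eq:compare} below, the bound of \cite{ZXR} tends to zero only if $M=o(n^{4/13})$.
\end{Example}

\section{Discussion and Future Work}\label{sec:discussion}

Theorem~\ref{thm:normal} comes from two lemmas. Lemma~\ref{lem:wass} bounds the Wasserstein distance by a quantity that is almost linear in $1/s$. Lemma~\ref{lem:convex} turns this into a bound on the convex set distance, at the price of a square root and a wasteful dimension factor. The target \eqref{eq:main} is only of order $s^{-1/4}$, and the surplus pays for that factor.

The proof of \eqref{eq:log} does not use the symmetry of the model. It holds for independent hyperedges with arbitrary probabilities, as in hypergraph block models, once $\lambda\mathbf 1$ is replaced by $\E\bY$ and $s^2>0$ is the smallest eigenvalue of the covariance matrix. Independence is essential to the argument, so it does not cover motif counts, for which the local dependence approach of \cite{ZXR,TNR} remains the natural one. It would be interesting to reach the rate $s^{-1}$ of Remark~\ref{rem:rate} by equally elementary means.

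\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem \ref{thm:poisson}}

\begin{proof}
Put $r_e=|e\cap\cM|$. Let $\Pi_e$, $e\in\cE$, be independent vectors, where $\Pi_e$ has independent Poisson$(p_e)$ coordinates on $e\cap\cM$ and zeros elsewhere. Then $\sum_e\Pi_e$ has the law of $\Pi$.

If $r_e=0$, then $X_e\chi_e=\Pi_e=0$. If $r_e=1$, then $d_{TV}(X_e\chi_e,\Pi_e)=p_e(1-\exp(-p_e))\le p_e^2$. If $r_e\ge2$, both vectors equal $0$ with probability at least $1-r_ep_e$, so their distance is at most $r_ep_e\le r_e(r_e-1)p_e$. Coupling the pairs optimally and independently gives
\[
d_{TV}(\bY,\Pi)\le\sum_e r_ep_e^2+\sum_e r_e(r_e-1)p_e
=M\sum_{k=2}^K\binom{n-1}{k-1}p_k^2+M(M-1)\sum_{k=2}^K\binom{n-2}{k-2}p_k .
\]
The equality counts the vertices, and the ordered pairs of distinct vertices, in $e\cap\cM$. The right-hand side is at most $B_P$, and $d_{TV}\le1$ always.
\end{proof}

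\subsection{Proof of Theorem \ref{thm:normal}}

We first bound the Wasserstein distance for a sum whose terms each lie on a line.

\begin{Lemma}\label{lem:wass}
Let $\xi_1,\dots,\xi_m$ be independent centred real random variables with $|\xi_j|\le1$ and variances $\nu_j$. Let $u_1,\dots,u_m\in\R^d$ satisfy $\|u_j\|\le\rho$ and $\sum_j\nu_ju_ju_j^{\top}=I_d$. Then $S=\sum_j\xi_ju_j$ satisfies
\[
d_W(S,Z)\le2d\rho\bigl(1+\log(1+\rho^{-1})\bigr).
\]
\end{Lemma}

\begin{proof}
We may discard the indices with $u_j=0$. Take $g_j\sim N(0,\nu_j)$ and $Z'\sim N(0,I_d)$, independent of each other and of the $\xi_j$. For $0\le j\le m$ put
\[
N_j=\rho Z'+\sum_{i\le j}g_iu_i,\qquad
C_j=\operatorname{Cov}(N_j)=\rho^2I_d+\sum_{i\le j}\nu_iu_iu_i^{\top},\qquad
H_j=N_j+\sum_{i>j}\xi_iu_i .
\]
Then $H_0=S+\rho Z'$, and $H_m$ is the sum of $\rho Z'$ and a standard normal vector. Since $\E\|Z'\|\le\sqrt d\le d$,
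\begin{equation}\label{eq:chain}
d_W(S,Z)\le2d\rho+\sum_{j=1}^md_W(H_{j-1},H_j).
\end{equation}

\emph{One replacement.} Fix $j$ and put
\[
a_j^2=u_j^{\top}C_{j-1}^{-1}u_j\in(0,1],\qquad T=a_j^{-2}u_j^{\top}C_{j-1}^{-1}N_{j-1}.
\]
Then $T\sim N(0,a_j^{-2})$ and $\E[TN_{j-1}]=a_j^{-2}u_j$. Hence $N_{j-1}-Tu_j$ is uncorrelated with $T$, and so independent of $T$ by joint normality. With $R=N_{j-1}-Tu_j+\sum_{i>j}\xi_iu_i$ we get
\[
H_{j-1}=R+(T+\xi_j)u_j,\qquad H_j=R+(T+g_j)u_j,
\]
where $R,T,\xi_j,g_j$ are independent.

Let $h$ be $1$-Lipschitz and condition on $R$. The function $f(t)=h(R+tu_j)$ is $\rho$-Lipschitz on $\R$. Put $F(x)=\E[f(T+x)\mid R]=(f*\psi)(x)$, where $\psi(t)=a_j\varphi(a_jt)$ is the density of $T$. Then $F$ is smooth, and
\[
|F'''|=|f'*\psi''|\le\rho a_j^2\int|\varphi''|=4\varphi(1)\rho a_j^2\le\rho a_j^2 .
\]
The first two moments of $\xi_j$ and $g_j$ agree. Also $\E|\xi_j|^3\le\nu_j\le1$ and $\E|g_j|^3=\sqrt{8/\pi}\,\nu_j^{3/2}\le2\nu_j$. Expanding $F$ to second order at $0$ and then averaging over $R$, we obtain
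\begin{equation}\label{eq:step}
d_W(H_{j-1},H_j)\le\tfrac16\rho a_j^2\cdot3\nu_j\le\rho\log(1+\nu_ja_j^2),
\end{equation}
because $x/2\le\log(1+x)$ for $0\le x\le1$.

\emph{Summing the replacements.} The matrix $C_{j-1}^{-1}C_j=I_d+\nu_jC_{j-1}^{-1}u_ju_j^{\top}$ differs from the identity by a matrix of rank at most one and trace $\nu_ja_j^2$. Hence $\det C_j/\det C_{j-1}=1+\nu_ja_j^2$. Since $C_0=\rho^2I_d$ and $C_m=(1+\rho^2)I_d$,
\[
\sum_{j=1}^m\log(1+\nu_ja_j^2)=\log\frac{\det C_m}{\det C_0}=d\log(1+\rho^{-2})\le2d\log(1+\rho^{-1}).
\]
Together with \eqref{eq:chain} and \eqref{eq:step}, this proves the lemma.
\end{proof}

The next lemma is a cruder form of \cite[Proposition A.1]{NPY} that needs no perimeter bound. We claim no novelty for the slicing in its proof; a version over general orthogonal subspaces appears in \cite[Lemma 3.1]{Ling}.

\begin{Lemma}\label{lem:convex}
Every integrable random vector $S$ in $\R^d$ satisfies $\dC(S,Z)^2\le4d\,d_W(S,Z)$.
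\end{Lemma}

\begin{proof}
Let $\mathcal A$ be the class of sets that are convex or have a convex complement. Such sets are Lebesgue measurable, since their boundaries are null. If $A\in\mathcal A$, then $A+J\in\mathcal A$ for every segment $J$. Indeed, a sum of convex sets is convex, and $(A+J)^c=\bigcap_{y\in J}(A^c+y)$.

Fix a nonempty Borel set $A\in\mathcal A$ and $\delta>0$. Put $A_0=A$ and $A_i=A_{i-1}+\{tb_i:|t|<\delta\}$, where $b_1,\dots,b_d$ is the standard basis. A line parallel to $b_i$ meets $A_{i-1}$ in an interval or the complement of an interval. It therefore meets $A_i\setminus A_{i-1}$ in a set of length at most $2\delta$. As $\varphi\le1/2$, conditioning on the other coordinates of $Z$ gives $\PP(Z\in A_i\setminus A_{i-1})\le\delta$. Hence
\[
\PP(Z\in A_d)\le\PP(Z\in A)+d\delta,\qquad\text{where } A_d=A+(-\delta,\delta)^d .
\]
The function $h(x)=\bigl(\delta-\inf_{y\in A}\|x-y\|_\infty\bigr)_+$ is $1$-Lipschitz and takes values in $[0,\delta]$. It equals $\delta$ on $A$ and vanishes outside $A_d$. Thus
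\[
\delta\,\PP(S\in A)\le\E h(S)\le\E h(Z)+d_W(S,Z)\le\delta\,\PP(Z\in A)+d\delta^2+d_W(S,Z).
\]
Applying this to a convex Borel set and to its complement (the empty set being trivial) gives $\dC(S,Z)\le d\delta+d_W(S,Z)/\delta$. Minimising over $\delta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Put $\xi_e=X_e-p_e$ and $u_e=\Sigma^{-1/2}\chi_e$. Then $\sum_e\nu_eu_eu_e^{\top}=I_M$ and $\|u_e\|\le\rho:=\sqrt M/s$. By \eqref{eq:sum}, $W=\sigma^{-1}\Sigma^{1/2}S$ with $S=\sum_e\xi_eu_e$, so $\Delta=\dC(S,Z)$. Lemmas~\ref{lem:wass} and~\ref{lem:convex} give
\begin{equation}\label{eq:square}
\Delta^2\le8M^2\rho\bigl(1+\log(1+\rho^{-1})\bigr).
\end{equation}
This implies \eqref{eq:log}, since $\rho^{-1}\le s$.

Suppose that $\rho\le1$. From $\log(1+x)\le4\log(1+x^{1/4})\le4x^{1/4}$ we get $1+\log(1+\rho^{-1})\le5\rho^{-1/4}$. As $\Delta\le1$, inequality \eqref{eq:square} yields $\Delta^3\le\Delta^2\le40M^2\rho^{3/4}$, and so
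\[
\Delta\le4M^{2/3}\rho^{1/4}=4M^{19/24}s^{-1/4}.
\]
For $\rho>1$ this bound is trivial. This proves the first inequality in \eqref{eq:main}.

Finally, $\Bn\ge\frac43M\sd\ge\frac43Ms^2$ and $\sigma^{-3/4}\tau^{-3/8}=s^{-3/4}$. Therefore
\begin{equation}\label{eq:compare}
\frac{2^{13/2}}{3^{3/4}}M^{9/16}\Bn^{1/4}\sigma^{-3/4}\tau^{-3/8}\ge\frac{128}{3}M^{13/16}s^{-1/4}.
\end{equation}
Since $13/16>19/24$, the second inequality in \eqref{eq:main} follows.
\end{proof}

\end{document}
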